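# Nearly square spline coupling matrices and the Stokes inf-sup constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed discretizations with two spline spaces produce rectangular coupling matrices. We ask how rectangular these matrices must be for stability, and what is lost as they become square. We consider fixed degrees and smoothness on two uniform meshes, not necessarily nested, and write $1-\delta$ for the ratio of the pressure and velocity knot densities. For the no-slip Stokes problem on $(0,1)^d$, $d\ge2$, with continuous tensor-product splines, we prove that the pair is stable under refinement if and only if $\liminf\delta>0$. If the velocity is smoother than the pressure, the inf-sup constant has exact order $\delta^{(d-1)/2}$ for $\delta>0$. Otherwise, unless a dimension count forces it to vanish, it equals $\exp(-(\mathcal J+o(1))/\delta)$ as $\delta\to0^+$, where $\mathcal J>0$ is determined by the zeros of the symbol. These results follow from a classification of univariate spline pairs.

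**Key words.** rectangular Toeplitz matrices, rectangular GLT sequences, inf-sup condition, B-splines, Stokes problem

**AMS subject classifications.** 15A18, 15B05, 41A15, 65N12, 65N30

## 1. Introduction

Consider a mixed discretization whose two unknowns lie in different spline spaces. The block that couples them is a rectangular matrix. Barbarino, Garoni, Mazza and Serra-Capizzano [2] introduced rectangular generalized locally Toeplitz (GLT) sequences to handle such blocks. They computed the symbol of the block coupling $C^k$ splines of degree $p$ with $C^\ell$ splines of degree $q$ on a common uniform mesh.

Their motivation for using different spaces is the inf-sup (LBB) condition. The inf-sup constant, however, is the smallest singular value of the normalized block, and a distribution result does not control it. This leaves a natural question: *how rectangular must the block be for stability, and how does the constant degenerate as the block becomes square?*

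To vary the shape of the block, we give the first space (velocity) $n$ equal cells and the second (pressure) $m$ equal cells, and set
$$\delta=1-\frac{(q-\ell)\,m}{(p-k)\,n}.$$
Up to boundary terms, $1-\delta$ is the aspect ratio of the univariate block. Fix $0\le k<p$, $0\le\ell<q$ and $d\ge2$. Let $\beta$ be the inf-sup constant of the tensor-product pair for the no-slip Stokes problem on $(0,1)^d$. Theorem 6.1 gives the following answer.

- As $m\to\infty$, $\beta$ stays away from zero if and only if $\liminf\delta>0$.
- If $\ell<k$, then $\beta\asymp\delta^{(d-1)/2}$ for all $n,m$ with $\delta>0$.
- If $\ell\ge k$ and the univariate velocity space has at least the dimension of the univariate pressure space, then $\beta=\exp(-(\mathcal J+o(1))/\delta)$ as $\delta\to0^+$, with an explicit $\mathcal J>0$.

So the threshold depends only on the knot densities, while the cost of approaching it changes from algebraic to exponential with the smoothness. All constants depend on the degrees, and only uniform meshes are treated.

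The mechanism is as follows. At $\delta=0$ the symbol is square and depends on the offset between the meshes. For $\delta>0$ the offset drifts across the domain, and the zeros of the determinant of the symbol cross the unit circle, all in the same direction. A crossing costs a factor $\delta^{1/2}$. If the pressure space has too many functions at the boundary, a boundary layer follows one of these zeros until it crosses, which produces the exponential regime.

The closest finite element work is that of Bressan and Sangalli [6], extended to hierarchical splines in [5]. It gives sufficient conditions for Stokes stability when the velocity mesh equals or refines the pressure mesh. For mortar methods on a common mesh, Brivadis et al. [7] proved that the pairing of degrees $p$ and $p-2$ is stable, and observed a parity rule numerically. Theorem 4.4 proves this rule on uniform meshes.

Density conditions for stable sampling of splines on the line are due to Aldroubi and Gröchenig [1] and, with derivatives, to Gröchenig and Shafkulovska [10]. Theorem 4.2 is their counterpart for pairs of spaces, and uses Beurling's weak limits as [10] does. The exponent $1/2$ has an analogue for Gabor frames near critical density, where [9] gives a general upper bound and [3, 12] give lower bounds for particular windows. We know of no earlier work on the dimension-dependent exponent, the exponential regime, or the transition between them.

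Our zero counting follows the theory of cardinal splines [8, 13]. Blow-up at a crossing and exponential weights are standard in semiclassical analysis [11], and Section 6 uses Verfürth's argument [15].

Section 2 fixes the notation. Section 3 studies null splines, which are our main tool. Section 4 estimates the smallest singular value, Section 5 summarizes the univariate results, and Section 6 applies them to the Stokes problem.

## 2. Preliminaries

### 2.1. General notation and terminology

- $f\lesssim g$ means $f\le Cg$, where $C$ depends on the degrees, on $d$ and on auxiliary objects that have been fixed, but not on $n,m$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.
- $\|\cdot\|$ is the $L^2$ or $l^2$ norm, and $P_W$ is the orthogonal projector onto $W$.
- $l^2_\tau$ is the space of sequences $\mathbf c$ with $(\mathrm e^{\tau j}c_j)_j\in l^2$.
- For $-1\le k<p$, $\mathbb S_{n,[p,k]}$ is the space of $C^k$ splines of degree $p$ on $n$ equal cells of $[0,1]$. For $k\ge0$, $\mathbb S^0_{n,[p,k]}$ is the subspace vanishing at both endpoints. Standard facts on splines are taken from [14].

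### 2.2. Pairs of spline spaces

**Definition 2.1 (admissible pair).** Let $W$ be $\mathbb S_{n,[p,k]}$ or $\mathbb S^0_{n,[p,k]}$, and let $V\ne\{0\}$ be $\mathbb S_{m,[q,\ell]}$ or $\mathbb S^0_{m,[q,\ell]}$. Set $\epsilon_W=1$ if $W$ has boundary conditions and $\epsilon_W=0$ otherwise, and define $\epsilon_V$ likewise. The pair $(W,V)$ is *admissible* if $k+\ell\ge-1$ and $\epsilon_W+\epsilon_V\le1$. Its inf-sup constant is
$$\gamma=\min_{0\ne v\in V}\|P_Wv\|/\|v\|.$$

Until Section 5, the pair is admissible. We put
$$\mu=p-k,\qquad \nu=q-\ell,\qquad E=\mu n-\nu m,\qquad \delta=E/(\mu n),$$
$$\sigma=k-\ell+2(\epsilon_V-\epsilon_W),\qquad D=p+q+1,\qquad \varrho=p+1+\epsilon_V-\epsilon_W,\qquad T=2\mu\nu.$$
Then
$$\dim W-\dim V=E+\sigma,\qquad 2\varrho=D+\mu-\nu+\sigma+1,\qquad \varrho\ge\mu,\qquad D-\nu\ge\mu. \tag{2.1}$$

### 2.3. Coupling matrices and their symbol

Stretch $[0,1]$ to $[0,L]$ with $L=\nu m$. The breakpoints of $V$, called *knots*, become multiples of $\nu$. The breakpoints of $W$, called *nodes*, become multiples of $h=\mu(1-\delta)$.

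Let $B_j$ and $\tilde B_i$ be the B-spline bases of $V$ and $W$, numbered from 1, and let $A=[\langle B_j,\tilde B_i\rangle]_{ij}$. By the stability of these bases, $\gamma\asymp\min\|A\mathbf c\|/\|\mathbf c\|$ as long as $h\asymp1$.

We also use the same spaces, without growth restrictions, on two other domains:

- the half-line $[0,\infty)$, with the given boundary conditions at $0$;
- the line, with nodes $\phi+h\mathbb Z$. We call $\phi$ the *phase*.

For $h=\mu$, the coupling matrices on these domains are denoted by $A_+$ and $A(\phi)$. They are numbered so that $A_+$ agrees with $A(0)$ away from the origin. The matrix $A(\phi)$ is banded and invariant under a shift of both indices by $T$. Its entries are convolutions of a $C^k$ spline and a $C^\ell$ spline, so they are piecewise polynomial and $C^1$ in $\phi$.

The space $W$ is a dilation of the one with $h=\mu$. Hence, for small $|\delta|$ and away from the endpoints,
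$$A_{ij}=A_{ij}(\phi_0-\delta i)+O(|\delta|) \tag{2.2}$$
with $\phi_0=0$. If we move the origin to another multiple of $T$ and renumber, (2.2) holds with some $\phi_0\in[0,h)$. Near the left endpoint, $A_{ij}=(A_+)_{ij}+O(|\delta|i)$. The right endpoint is symmetric.

The *symbol* $\xi(\lambda,\phi)$, $\lambda\in\mathbb C$, is the $T\times T$ matrix by which $[\mathrm e^{\lambda(j-i)}A_{ij}(\phi)]_{ij}$ acts on $T$-periodic sequences. For imaginary $\lambda$ it is unitarily similar to the usual block Toeplitz symbol. Its determinant is a Laurent polynomial in $z=\mathrm e^{\lambda T}$.

We use Gohberg's theorem [4, Chapter 6]: a block Toeplitz operator with continuous invertible symbol is Fredholm, and its index is minus the winding number of the determinant.

### 2.4. Zeros of splines

Let $H$ be a real spline of degree at most $D$ and class $C^{D-\nu}$.

- $S(H,x)$ is the number of sign changes in $H(x+),H'(x+),\dots,H^{(D)}(x+)$, with zeros deleted.
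- $\mathcal Z(H;a,b)$ is the number of zeros in $(a,b]$. Each is counted with its multiplicity for the polynomial piece on its left, and pieces that vanish identically are ignored.

The following is a form of the Budan–Fourier theorem for splines [8].

**Lemma 2.2.** *We have*
$$\mathcal Z(H;a,b)\le\nu\,\#\{\text{knots in }(a,b]\}+S(H,a)-S(H,b). \tag{2.3}$$
*The inequality is strict if $H^{(D)}$ vanishes on the piece to the right of one of these knots. If $S(H,b)$ is computed from left derivatives, a knot at $b$ need not be counted.*

*Proof.* On a nonzero piece, the classical Budan–Fourier theorem bounds the number of zeros by the decrease of $S$. At a knot only the last $\nu$ derivatives change. This raises $S$ by at most $\nu$, and by at most $\nu-1$ if the new last derivative is zero. ∎

## 3. Null splines

### 3.1. Potentials

A spline $v\in V$, on any of the three domains, is *null* if it is orthogonal to every $\tilde B_i$.

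Let $F^{(p+1)}=v$. Then $\langle v,\tilde B_i\rangle$ is a positive multiple of the divided difference of $F$ on the $p+2$ defining points of $\tilde B_i$. Among these points, interior nodes have multiplicity $\mu$ and endpoints have multiplicity $p+1-\epsilon_W$.

So a null spline has a unique antiderivative $F$ of order $p+1$ that vanishes to order at least $\mu$ at the interior nodes and at least $\varrho$ at the endpoints. We call $F$ its *potential*. It is a spline of degree at most $D$ and class $C^{D-\nu}\subseteq C^\mu$.

**Lemma 3.1.** *Let $h\le\mu$.*

1. *On $[0,L]$, there is no nonzero null spline if $E+\sigma\ge0$.*
2. *On the line or half-line, the potential of a nonzero null spline vanishes on no interval.*
3. *On the line or half-line, there is no nonzero null spline if $h<\mu$.*

*Proof.* Let $I$ be a maximal interval on which no piece of $F$ vanishes identically.

Suppose that $I=[a,b]$ is bounded, and let $o_a,o_b$ be the orders of the zeros of $F$ at its ends. The interior of $I$ contains at least $(b-a)/h-1$ nodes, and $S(F,a)\le D-o_a$. Lemma 2.2 gives
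$$o_a+o_b+(b-a)(\mu/h-1)\le D+\mu-\nu.$$
Both orders are at least $\mu$, and the order at an end interior to the domain is at least $D+1-\nu$. Hence $I=[0,L]$. By (2.1), the inequality then implies $E+\sigma\le-1$. This proves item 1.

Suppose that $I=[a,\infty)$ with $a$ interior to the domain. Then $S(F,a)\le\nu-1$, so Lemma 2.2 allows at most $T-1$ zeros in $(a,a+T]$. The nodes supply at least $T$, a contradiction. The case $(-\infty,b]$ is symmetric, and item 2 follows.

If $h<\mu$, the zeros at the nodes violate (2.3) on a long interval. This proves item 3. ∎

### 3.2. Zeros of the symbol

In the rest of this section $h=\mu$. If $\xi(\lambda,\phi)\mathbf u=0$ with $\mathbf u\ne0$, then $v=\sum_j\mathrm e^{\lambda j}u_jB_j$ is null and satisfies $v(x+T)=zv(x)$. We call $v$ a *Floquet spline*. A real $\lambda$ with $\det\xi(\lambda,\phi)=0$ is an *exponent* of the phase $\phi$.

**Proposition 3.2.** *All zeros $z\ne0$ of $\det\xi(\cdot,\phi)$ are positive. At an exponent $\lambda$, the following hold.*

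1. *The kernel of $\xi$ is one-dimensional.*
2. *The potential $F_\lambda$ of the Floquet spline gives equality in (2.3). Its only zeros are the nodes, with order exactly $\mu$, and all its pieces have degree $D$.*
3. *If $\mathbf u$ and $\mathbf w$ are real right and left null vectors of $\xi$, then*
$$\alpha=\mathbf w^T(\partial_\lambda\xi)\mathbf u\quad\text{and}\quad\omega=\mathbf w^T(\partial_\phi\xi)\mathbf u\quad\text{satisfy}\quad\alpha\omega>0.$$

*Proof.* Let $F$ be the potential of a complex Floquet spline, so that $F(x+T)=zF(x)$. Normalize it by $F(y)=1$ at some point $y$ that is not a node.

In each period, the nodes give $\operatorname{Re}F$ at least $T$ zeros, and the knot term in (2.3) equals $T$. Hence $S(\operatorname{Re}F,y+jT)$ is nonincreasing in $j$, and so eventually constant. From then on $\operatorname{Re}F$ has exactly the $T$ prescribed zeros per period. Since $T$ is even, $\operatorname{Re}z^j$ eventually has constant sign. This forces $z>0$.

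For real $F$, the function $S(F,\cdot)$ is periodic. So (2.3) is an equality on each period, and hence on each subinterval. This gives item 2. A two-dimensional kernel would give a potential with a zero that is not a node, which proves item 1.

For item 3, it suffices to show that $\theta_1\alpha+\theta_2\omega=0$ with $(\theta_1,\theta_2)\ne(0,0)$ implies $\theta_1\theta_2<0$. Suppose not. We may assume $\theta_1,\theta_2\ge0$. There is a periodic $\mathbf u'$ with
$$\xi\mathbf u'+\theta_1(\partial_\lambda\xi)\mathbf u+\theta_2(\partial_\phi\xi)\mathbf u=0.$$
In terms of divided differences, this says that $\sum_j\mathrm e^{\lambda j}(u'_j+\theta_1ju_j)B_j$ has an antiderivative $H$ of order $p+1$ such that $H+\theta_2F'$ vanishes to order $\mu$ at every node. This $H$ is unique, and therefore
$$H(x+T)=z\bigl(H(x)+\theta_1TF(x)\bigr).$$

If $\theta_2>0$, then near a node $x_i$ we have $H/F=(-\theta_2\mu+o(1))/(x-x_i)$. In that case $H$ has a zero of order $\mu-1$ at each node, and $H/F$ runs from $-\infty$ to $+\infty$ between consecutive nodes.

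*Case $\theta_1=0$.* Here $\theta_2>0$, so $H$ has at least $T$ zeros per period. Subtracting a multiple of $F$, we can make $H^{(D)}$ vanish on one piece. Since $S(H,\cdot)$ is periodic, the strict form of (2.3) allows only $T-1$ zeros per period, a contradiction.

*Case $\theta_1>0$.* Choose $y$, not a knot, where $F,F',\dots,F^{(D)}$ are all nonzero. For large $j$ we have $S(H,y\pm jT)=S(F,y)$. So $H$ has at most $2jT$ zeros in $(y-jT,y+jT]$. Moreover, $H/F$ is negative at $y-jT$ and positive at $y+jT$.

If $\theta_2>0$, then $H$ vanishes in each of the $2jT/\mu+1$ intervals into which the nodes cut this interval. Together with the zeros at the nodes, this gives at least $2jT+1$ zeros. If $\theta_2=0$, then $H$ is a potential with opposite signs at the two ends. It therefore has more zeros than the even number $2jT$ prescribed by the nodes. Both alternatives are contradictory. ∎

The partial derivatives of $\det\xi$ at an exponent are the same nonzero multiple of $\alpha$ and $\omega$. So the zeros are simple. By the implicit function theorem, the exponents lie on disjoint $C^1$ curves $\lambda(\phi)$ with $\lambda'=-\omega/\alpha<0$. Each curve continues as long as it stays bounded. By reflection, $\lambda$ is an exponent of $\phi$ exactly when $-\lambda$ is an exponent of $-\phi$.

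*Every nonzero null spline on the line or half-line equals, for large $x$, a nontrivial combination of Floquet splines.* Indeed, group its coefficients in blocks of length $T$ and multiply their recurrence by the adjugate of the symbol. Each component then satisfies a scalar recurrence whose nonzero characteristic roots are the simple zeros of $\det\xi$. Each resulting exponential term solves the original recurrence. The combination is nontrivial by Lemma 3.1.

A phase is a *resonance* if $0$ is one of its exponents. Let $\mathcal R$ be the set of resonances.

**Corollary 3.3.** *The set $\mathcal R$ is discrete, symmetric about $0$, and invariant under $\mu\mathbb Z+\nu\mathbb Z$. For $E$ in this group, every half-open interval of length $|E|$ contains exactly $|E|$ resonances. Moreover, uniformly in $\phi$,*
$$\operatorname{dist}(\phi,\mathcal R)\,\|\mathbf c\|\lesssim\|A(\phi)\mathbf c\|,\qquad\mathbf c\in l^2(\mathbb Z). \tag{3.1}$$

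*Proof.* Adding $\mu$ or $\nu$ to $\phi$ shifts the rows or columns of $A(\phi)$. This multiplies $\det\xi$ by $\pm z^\mu$ or $\pm z^\nu$, respectively.

As $\phi$ increases, the winding number of $\det\xi$ on $|z|=1$ rises by one at each resonance and is constant elsewhere. So $\mathcal R$ has density one, and the count follows from periodicity.

Near a resonance, the zero close to $z=1$ is simple and moves with nonzero speed. Hence $|\det\xi|\gtrsim\operatorname{dist}(\phi,\mathcal R)$ on $|z|=1$, which gives (3.1). ∎

### 3.3. Null splines on the half-line

For $\lambda\le0$, let $N(\lambda)$ be the number of exponents of phase $0$ in $[\lambda,-\lambda]$.

**Proposition 3.4.**

1. *If the leading Floquet term of a nonzero null spline on the half-line has exponent $\lambda\le0$, then $N(\lambda)\le-\sigma$.*
2. *If $\tau>0$ and $-\tau$ is not an exponent of phase $0$, then $A_+$ is Fredholm on $l^2_\tau$ with index $-(\sigma+N(-\tau))/2$. In particular, $0\in\mathcal R$ if and only if $\sigma$ is odd.*

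*Proof.* 1. Choose $\eta\in(0,1)$ such that no derivative of order at most $D$ of any $F_\lambda$ vanishes at $\pm\eta$. Put $s_\lambda=S(F_\lambda,\eta)$. We apply Lemma 2.2 three times.

First, let $F$ be the potential of the given spline. For large $j$ we have $S(F,\eta+jT)=s_\lambda$. On $(0,\eta+jT]$, (2.3) gives $s_\lambda\le S(F,0)\le D-\varrho$.

Second, let $\lambda'<\lambda''$ be exponents. Some combination of $F_{\lambda'}$ and $F_{\lambda''}$ has a zero that is not a node. It is dominated by $F_{\lambda'}$ at $-\infty$ and by $F_{\lambda''}$ at $+\infty$. On $(\eta-jT,\eta+jT]$ with $j$ large, (2.3) gives $s_{\lambda'}>s_{\lambda''}$. Hence $s_\lambda-s_{-\lambda}\ge N(\lambda)-1$.

Third, $F_{-\lambda}$ is a multiple of $F_\lambda(-x)$, so $S(F_\lambda,-\eta)=D-s_{-\lambda}$. Equality in (2.3) on $(-\eta,\eta]$ gives $s_\lambda+s_{-\lambda}=D+\nu-\mu$.

Combining these facts with (2.1),
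$$D+\nu-\mu+N(\lambda)-1\le2s_\lambda\le2D-2\varrho=D+\nu-\mu-\sigma-1.$$

2. The matrix $A_+$ is a finite-rank perturbation of a block Toeplitz operator. By Gohberg's theorem it is Fredholm on $l^2_{\pm\tau}$, and its indices satisfy $\iota(-\tau)-\iota(\tau)=N(-\tau)$.

The operator $A(0)$ is invertible on $l^2_\tau(\mathbb Z)$. The direct sum of $A_+$ and its mirror image differs from it by a finite-rank term, $\ell+1-2\epsilon_V$ additional columns, and $k+1-2\epsilon_W$ additional rows. A negative number here means removal. Hence $\iota(\tau)+\iota(-\tau)=-\sigma$, and the formula follows. Finally, $N(-\tau)$ is odd exactly when $0\in\mathcal R$. ∎

**Lemma 3.5.** *Let $\sigma\le-2$. There is an exponent $\lambda_*<0$ of phase $0$ with $N(\lambda_*)=-\sigma$. The curve $\lambda_*(\phi)$ through it reaches zero at a phase $\phi_*<0$. Moreover, $\phi_*>-E/2$ for every $E\in\mu\mathbb Z+\nu\mathbb Z$ with $E+\sigma\ge0$.*

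*Proof.* The function $N$ has the parity of $\sigma$ and jumps by two at each negative exponent. If it never reached $-\sigma$, then $A_+$ would have positive index on $l^2_\tau$ for all large $\tau$. This would give a null spline decaying faster than every Floquet spline, which is impossible.

So $\lambda_*$ exists. It is the $r$th largest negative exponent, where $2r+N(0)=-\sigma$.

Let $\phi$ decrease from $0$. Since curves do not meet, while $\lambda_*(\phi)<0$ only the $r-1$ curves above it can cross zero. As there are infinitely many negative resonances, $\lambda_*(\phi)$ reaches zero, no later than at the $r$th one.

The interval $(-E,0)$ contains $E-N(0)\ge2r$ resonances, placed symmetrically about $-E/2$. So at least $r$ of them exceed $-E/2$. ∎

**Definition 3.6 (action).** For $\sigma\le-2$ we put
$$\mathcal I=\int_{\phi_*}^0|\lambda_*(\phi)|\,\mathrm d\phi>0,$$
and for $\sigma\ge-1$ we put $\mathcal I=0$. The exponents can be defined through potentials alone, so $\mathcal I=\mathcal I(D,\mu,\nu,\sigma)$.

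## 4. The smallest singular value

Throughout this section, $|\mathbf c|_\partial$ is the largest modulus among the $J_0$ entries of $\mathbf c$ nearest to each endpoint of the domain. Here $J_0$ is a large fixed integer.

### 4.1. Above the critical density

We place each entry of a vector at the left end of the support of its B-spline.

**Lemma 4.1.** *Let $\mathbf c\ne0$, $\|\mathbf f\|\le\varepsilon\|\mathbf c\|$ and $s\ge1$. There is a point $x_0$ such that, after multiplying both vectors by one constant,*
$$\|\mathbf c\|_{(1)}=1,\qquad\|\mathbf c\|_{(R)}\lesssim R,\qquad\|\mathbf f\|_{(R)}\lesssim\varepsilon R\qquad(R\ge1).$$
*Here $\|\cdot\|_{(R)}$ is the norm of the entries within distance $Rs$ of $x_0$.*

*Proof.* Let $\rho(x)=(1+(x-x_0)^2/s^2)^{-1/2}$. The integral over $x_0\in\mathbb R$ of $\|\rho\mathbf c\|^2+\varepsilon^{-2}\|\rho\mathbf f\|^2$ is at most $2\pi s\|\mathbf c\|^2$. The integral of $4\|\mathbf c\|_{(1)}^2$ is $8s\|\mathbf c\|^2$. So the first integrand is smaller than the second at some $x_0$. ∎

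**Theorem 4.2.** *If $E\ge0$ and $E+\sigma\ge0$, then $\gamma>0$. If in addition $\delta\ge\delta_0$ for a fixed $\delta_0>0$, then $\gamma\gtrsim1$.*

*Proof.* Positivity is Lemma 3.1. Suppose that $\gamma\to0$ along a sequence with $\delta\ge\delta_0$.

Local spline approximation gives $\|v-P_Wv\|\lesssim h^{1/2}\|v\|$ on $V$. So we may assume $h\to h_0\in(0,\mu)$. Since $\gamma>0$ for each pair, $L\to\infty$.

Apply Lemma 4.1 with $s=1$ to a minimizing $\mathbf c$ and $\mathbf f=A\mathbf c$. After a translation, and possibly a reflection, a subsequence converges entrywise. The limit is a nonzero null spline on the line or half-line with node spacing $h_0$. This contradicts Lemma 3.1. ∎

### 4.2. At the critical density

**Lemma 4.3.** *Fix $\phi$. There is $\kappa>0$ such that, for finitely supported $\mathbf c$ and $\mathbf f=A(\phi)\mathbf c$,*
$$c_j=g_ju_j+r_j,\qquad g_j=\frac T\alpha\sum_{i\le j}w_if_i,\qquad|r_j|\lesssim\sum_i\mathrm e^{-\kappa|i-j|}|f_i|. \tag{4.1}$$
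*Here $\mathbf u,\mathbf w,\alpha$ belong to the exponent $0$ if $\phi\in\mathcal R$. Otherwise the term $g_ju_j$ is absent.*

*Proof.* Invert $A(\phi)$ by integrating $\xi^{-1}$ over one period of the line $\operatorname{Re}\lambda=\kappa$, with $\kappa$ small. For the entries $(j,i)$ with $j\ge i$, move the contour to $\operatorname{Re}\lambda=-\kappa$. The only pole that can be crossed is $\lambda=0$. It is simple, with residue $\mathbf u\mathbf w^T/\alpha$. ∎

**Theorem 4.4.**

1. *If $\delta\ne0$, then $\gamma\lesssim|\delta|^{1/2}$.*
2. *If $\delta=0$ and $\sigma\ge0$, then $\gamma\asymp1$ for even $\sigma$, and $\gamma\asymp1/n$ for odd $\sigma$.*

*Proof.* 1. We may assume that $|\delta|$ is small. Put $s=|\delta|^{-1/2}$, so that $L\gtrsim s^2$.

The phase $-\delta i$ sweeps the interval between $0$ and $-E$, which contains a resonance at bounded distance from $0$. So there is an interval of length $s$, at distance at least $s$ from the endpoints, on which the phase is within $O(1/s)$ of this resonance.

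Multiply the periodic null vector $\mathbf u$ by a smooth bump adapted to this interval. By (2.2), the resulting vector satisfies $\|A\mathbf c\|\lesssim\|\mathbf c\|/s$.

2. For odd $\sigma$ the phase $0$ is a resonance, and the same construction with $s=L/4$ gives $\gamma\lesssim1/n$.

For the lower bounds, extend $\mathbf c$ by zero. Then $A(0)\mathbf c$ differs from $A\mathbf c$ in boundedly many entries, each by $O(|\mathbf c|_\partial)$. By (4.1),
$$|c_j|\lesssim|\mathbf c|_\partial+j^{1/2}\|A\mathbf c\|.$$

We claim that $|\mathbf c|_\partial\lesssim\|A\mathbf c\|$. Otherwise there is a sequence with $|\mathbf c|_\partial=1$ and $\|A\mathbf c\|\to0$. By symmetry the maximum is attained at the left end, and $L\to\infty$ by Theorem 4.2. An entrywise limit is a bounded nonzero solution of $A_+\mathbf c=0$. Proposition 3.4 then gives $1\le-\sigma$, a contradiction.

Hence $\|\mathbf c\|\lesssim L\|A\mathbf c\|$. For even $\sigma$ the first term in (4.1) is absent, and we get $\|\mathbf c\|\lesssim\|A\mathbf c\|$. ∎

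### 4.3. The square-root regime

The next lemma prevents concentration at the boundary.

**Lemma 4.5.** *Let $\sigma\ge-1$. For finitely supported $\mathbf c$ on the half-line and $J\ge1$,*
$$\max_{j\le J}|c_j|\lesssim Q:=J^{1/2}\|A_+\mathbf c\|+J^{-1/2}\|\mathbf c\|.$$

*Proof.* The claim is trivial for bounded $J$, so let $J$ be large. Extend $\mathbf c$ by zero and apply (4.1) with $\phi=0$. We obtain $\|\mathbf r\|\lesssim\|\mathbf c\|$ and, for $j,j'>J_0$,
$$|g_j-g_{j'}|\lesssim|j-j'|^{1/2}\|A_+\mathbf c\|,\qquad|r_j|\lesssim\|A_+\mathbf c\|+\mathrm e^{-\kappa j}|\mathbf c|_\partial.$$
Averaging $|g_{j'}u_{j'}|^2$ over $J<j'\le2J$ gives an index with $|g_{j'}|\lesssim J^{-1/2}\|\mathbf c\|$. Therefore
$$|c_j|\lesssim Q+\mathrm e^{-\kappa j}|\mathbf c|_\partial\qquad(j\le J).$$

It remains to show that $|\mathbf c|_\partial\lesssim Q$. If $|\mathbf c|_\partial/Q\to\infty$ along a sequence, then $J\to\infty$. A limit of $\mathbf c/|\mathbf c|_\partial$ is then a nonzero, exponentially decaying solution of $A_+\mathbf c=0$. Proposition 3.4 gives $2\le-\sigma$, a contradiction. ∎

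**Theorem 4.6.** *For all sufficiently small $\delta>0$, the estimate $\|A\mathbf c\|\gtrsim\delta^{1/2}\|\mathbf c\|$ holds*

1. *for every $\mathbf c$, if $\sigma\ge-1$;*
2. *for every $\mathbf c$ supported at distance at least $\delta^{-3/4}$ from the endpoints, whatever $\sigma$ is.*

*Proof.* Put $s=\delta^{-1/2}$. Suppose that $\delta\to0$ and $\|A\mathbf c\|=o(1/s)\|\mathbf c\|$. Apply Lemma 4.1 at scale $s$. We pass to subsequences without comment. There are two cases.

- The distance from $x_0$ to the endpoints, divided by $s$, tends to infinity. We move the origin to the multiple of $T$ nearest to $x_0$ and put $\Omega=\mathbb R$. This always happens in item 2.
- After a reflection, $x_0=O(s)$. We keep the origin, so that $\phi_0=0$, and put $\Omega=(0,\infty)$.

*Step 1: compactness.* For a fixed smooth, compactly supported $\chi$, let $c^\chi_j=\chi(j/s)c_j$. By (2.2) and Lemma 4.1, we have $\|\mathbf c^\chi\|\lesssim1$ and $\|A(\phi_0)\mathbf c^\chi\|\lesssim1/s$. In the second case this holds with $A_+$ in place of $A(\phi_0)$.

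In that case, Lemma 4.5 with $J=\lfloor s\rfloor$ gives $|c_j|\lesssim s^{-1/2}$ for $j\le s$. So the entries with $j\le\eta s$ have squared norm $O(\eta)$. In both cases, therefore, some $\chi\in C_c^\infty(\Omega)$ satisfies $\|\mathbf c^\chi\|\ge1/2$.

By (3.1), there is a resonance $\phi_1$ with $s(\phi_0-\phi_1)\to y_0\in\mathbb R$. Thus $\|A(\phi_1)\mathbf c^\chi\|\lesssim1/s$ for every $\chi\in C_c^\infty(\Omega)$. Applying (4.1) to $\mathbf c^\chi$, we find
$$\|\mathbf r\|\lesssim1/s,\qquad s^{1/2}|g_j-g_{j'}|\lesssim\bigl(|j-j'|/s\bigr)^{1/2}.$$
The Arzelà–Ascoli theorem and a diagonal argument give a continuous function $\Gamma\not\equiv0$ on $\Omega$ such that
$$\sum_{j/s\in K}\bigl|c_j-s^{-1/2}\Gamma(j/s)u_j\bigr|^2\to0\quad\text{for every compact }K\subset\Omega.$$
Lemma 4.1 also gives $\int_{\Omega\cap[-R,R]}\Gamma^2\lesssim R^2$ for $R\ge1$.

*Step 2: the limit equation.* Let $f\in C_c^\infty(\Omega)$. By Lemma 4.1,
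$$s^{1/2}\sum_if(i/s)w_i(A\mathbf c)_i\to0.$$
Write $y=j/s$. Using (2.2), Taylor's formula and $\mathbf w^TA(\phi_1)=0$, we have, uniformly in $j$,
$$s\sum_if(i/s)w_iA_{ij}=f'(y)\sum_i(i-j)w_iA_{ij}(\phi_1)+(y_0-y)f(y)\sum_iw_i\,\partial_\phi A_{ij}(\phi_1)+o(1).$$
The two sums on the right are periodic in $j$. Paired with $\mathbf u$ over one period, they give $-\alpha$ and $\omega$. Multiplying by $s^{-1/2}c_j$ and summing over $j$, we obtain
$$\int_\Omega\Gamma\,\bigl(-\alpha f'+\omega(y_0-y)f\bigr)\,\mathrm dy=0.$$

So $\alpha\Gamma'=\omega(y-y_0)\Gamma$, and $\Gamma$ is a nonzero multiple of $\exp\bigl(\omega(y-y_0)^2/(2\alpha)\bigr)$. Since $\alpha\omega>0$, this contradicts the polynomial growth bound. ∎

### 4.4. The exponential regime

Fix a Lipschitz function $\tau$ on an interval $[\bar\phi,0]$, with $\bar\phi>-E/2$. Assume that $-\tau(\phi)$ is never an exponent of the phase $\phi$. Extend $\tau$ to the left as a constant and put
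$$\psi_j=\delta^{-1}\int_{-\delta j}^0\tau(\phi)\,\mathrm d\phi.$$
Let $\tilde A$ be the half-line matrix whose rows $i\le|\bar\phi|/\delta$ are those of $A$, and whose other rows are those of $A(\bar\phi)$.

**Lemma 4.7.** *For small $\delta>0$ and $\mathrm e^\psi\mathbf c\in l^2$,*
$$\|\mathrm e^\psi\mathbf c\|\lesssim\|\mathrm e^\psi\tilde A\mathbf c\|+|\mathbf c|_\partial.$$
*The last term can be omitted if $A_+$ is injective on $l^2_{\tau(0)}$.*

*Proof.* On an interior window of length $R$, the matrix $\mathrm e^\psi\tilde A\mathrm e^{-\psi}$ is within $O(\delta R)$ of one of the operators $[\mathrm e^{\tau(\phi)(i-j)}A_{ij}(\phi)]_{ij}$. These have uniformly bounded inverses on $l^2(\mathbb Z)$.

On the window at the origin, it is equally close to the weighted $A_+$. That operator satisfies the stated estimate, as one sees by extending vectors by zero. If it is injective, it is bounded below, because it is Fredholm.

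Sum the squared local estimates with a quadratic partition of unity at scale $R$. The commutators contribute $O(R^{-2})\|\mathrm e^\psi\mathbf c\|^2$. Choose $R$ large and then $\delta$ small. ∎

**Theorem 4.8.** *Let $\sigma\le-2$. As $\delta\to0^+$ through pairs $(n,m)$ with $E+\sigma\ge0$,*
$$\delta\log(1/\gamma)\to\mathcal I.$$

*Proof.* Fix a small $\eta>0$. The zeros of the symbol are simple, so $\lambda_*(\phi)\pm\eta$ is not an exponent for $\phi$ near $[\phi_*,0]$.

*Upper bound for $\gamma$.* Take $\tau=-\lambda_*-\eta$ on $[\bar\phi,0]$, where $\lambda_*(\bar\phi)=-\eta$. Then $\psi$ is eventually equal to a constant $\Psi$.

The matrix $\tilde A$ is a finite-rank perturbation of the half-line section of $A(\bar\phi)$. The weighted sections along the path $(\tau(\phi),\phi)$ form a continuous family of Fredholm operators. So the index of $\tilde A$ on $l^2$ equals that of $A_+$ on $l^2_{\tau(0)}$. Since $N(-\tau(0))=-\sigma-2$, this index is 1 by Proposition 3.4.

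Take $\mathbf c\ne0$ in the kernel of $\tilde A$. Lemma 4.7 gives $\|\mathrm e^\psi\mathbf c\|\lesssim|\mathbf c|_\partial$. Truncate $\mathbf c$ a bounded number of entries before the index $|\bar\phi|/\delta$. The resulting vector $\mathbf c'$ satisfies
$$\|A\mathbf c'\|\lesssim\mathrm e^{-\Psi}\|\mathrm e^\psi\mathbf c\|\lesssim\mathrm e^{-\Psi}\|\mathbf c'\|.$$
Thus $\gamma\lesssim\mathrm e^{-\Psi}$. The number $\delta\Psi$ depends only on $\eta$, and tends to $\mathcal I$ as $\eta\to0$.

*Lower bound for $\gamma$.* Let $\lambda_*(\phi_1)=\eta$. Take $\tau=\eta-\lambda_*$ on $[\phi_1,0]$, and $\tau=0$ on a short resonance-free interval $[\bar\phi,\phi_1]$. By Lemma 3.5, for small $\eta$ we can arrange $\bar\phi>-E/2$ for all the values of $E$ under consideration.

A nonzero solution of $A_+\mathbf c=0$ in $l^2_{\tau(0)}$ would have leading exponent $\lambda<\lambda_*(0)$. Then $N(\lambda)>-\sigma$, which Proposition 3.4 excludes. So Lemma 4.7 holds without its last term.

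Use the weight $\psi$ on the left half of the interval and its mirror image on the right half. In the middle it equals a constant $\Psi$. Split $\mathbf c$ into three pieces by a partition of unity. Place the transitions where the phase lies strictly inside $[\bar\phi,\phi_1]$, and at the mirror location. The commutators have norm $O(\delta)$.

Lemma 4.7 applies to the outer pieces, and Theorem 4.6(2) to the middle piece. Hence
$$\|\mathrm e^\psi\mathbf c\|\lesssim\delta^{-1/2}\bigl(\|\mathrm e^\psi A\mathbf c\|+\delta\|\mathrm e^\psi\mathbf c\|\bigr).$$
For small $\delta$ the last term is absorbed. Since $0\le\psi\le\Psi$, we get $\gamma\gtrsim\delta^{1/2}\mathrm e^{-\Psi}$. Again $\delta\Psi\to\mathcal I$ as $\eta\to0$. ∎

## 5. Summary of the univariate results

For an admissible pair, $\gamma=0$ if $\dim W<\dim V$. If $\dim W\ge\dim V$, Section 4 gives the following.

- **IS 1.** If $\delta<0$, then $\gamma\lesssim n^{-1/2}$, because $|E|\le\sigma$.
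- **IS 2.** If $\delta=0$, then $\gamma\asymp1$ for even $\sigma$, and $\gamma\asymp1/n$ for odd $\sigma$.
- **IS 3.** If $\delta\ge\delta_0>0$, then $\gamma\gtrsim1$, with a constant depending on $\delta_0$.
- **IS 4.** If $\delta>0$ and $\sigma\ge-1$, then $\gamma\asymp\delta^{1/2}$.
- **IS 5.** As $\delta\to0^+$, $\delta\log(1/\gamma)\to\mathcal I$. This limit is positive exactly when $\sigma\le-2$.

We now return to the system of [2, Section 6], allowing different meshes. Its spaces are $\mathbb U=\mathbb S^0_{n,[p,k]}$ and $\mathbb V=\mathbb S^0_{m,[q,\ell]}$, with $k,\ell\ge0$. For $m\ge3$, its inf-sup constant on mean-zero functions is
$$\beta_1=\inf_{v\in\mathbb V,\ \int v=0}\ \sup_{u\in\mathbb U}\frac{\int u'v}{\|u'\|\,\|v\|}.$$

**Corollary 5.1.** *We have $\beta_1\asymp\gamma$, where $\gamma$ belongs to the admissible pair $(\mathbb S_{n,[p-1,k-1]},\mathbb V)$, for which $\sigma=k-\ell+1$. Thus the square-root regime occurs for $\ell\le k+2$, and the exponential regime for $\ell\ge k+3$.*

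*On a common mesh, $\beta_1$ stays away from zero as $n\to\infty$ if and only if either $p-k>q-\ell$, or $p-k=q-\ell$ and $k-\ell\in\{-1,1,3,\dots\}$.*

*Proof.* Let $W=\mathbb S_{n,[p-1,k-1]}$. The derivatives of $\mathbb U$ are the mean-zero elements of $W$. So the supremum equals $\|P_Wv\|/\|v\|$, and $\gamma\le\beta_1\le1$.

Choose $w\in\mathbb V$ with $\int w=1$ and $\|w\|\lesssim1$. A unit minimizer $v$ for $\gamma$ satisfies $|\int v|\le\gamma$, because $1\in W$. Testing with $v-(\int v)w$ gives $\beta_1\lesssim\gamma$ when $\gamma$ is small. The remaining claims follow from **IS 1**–**IS 5**. ∎

## 6. Application to the Stokes problem

### 6.1. Problem formulation

Fix $d\ge2$, $0\le k<p$ and $0\le\ell<q$. Let $U=\mathbb S^0_{n,[p,k]}$ and $V=\mathbb S_{m,[q,\ell]}$. The velocities are the elements of $(U^{\otimes d})^d$, and the pressures are the mean-zero elements of $V^{\otimes d}$. The inf-sup constant is
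$$\beta=\inf_{\mathsf p}\ \sup_{\mathbf v}\frac{\langle\operatorname{div}\mathbf v,\mathsf p\rangle}{\|\nabla\mathbf v\|\,\|\mathsf p\|}.$$

Three admissible pairs enter the analysis. They share the same $\mu,\nu,E,\delta$.

| constant | pair | $D$ | $\sigma$ |
|---|---|---|---|
| $\gamma_0$ | $(U,V)$ | $p+q+1$ | $k-\ell-2$ |
| $\gamma_1$ | $(U,\mathbb S_{m,[q-1,\ell-1]})$ | $p+q$ | $k-\ell-1$ |
| $\gamma_2$ | $(W,V)$, with $W=\mathbb S_{n,[p-1,k-1]}$ | $p+q$ | $k-\ell-1$ |

Let $\mathcal I_0$ be the action of the first pair, and $\mathcal I_1$ the common action of the other two.

### 6.2. The inf-sup constant

**Theorem 6.1.**

1. *Along any sequence with $m\to\infty$, we have $\liminf\beta>0$ if and only if $\liminf\delta>0$.*
2. *If $\ell<k$, then $\beta\asymp\delta^{(d-1)/2}$ for all $n,m$ with $\delta>0$.*
3. *If $\ell\ge k$, then, as $\delta\to0^+$ through pairs with $\dim U\ge\dim V$,*
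$$\delta\log(1/\beta)\to\mathcal J:=\max\{(d-1)\mathcal I_0,\ \mathcal I_1\}>0.$$
*For $\ell=k$, this limit is $(d-1)\mathcal I_0$.*

*If $\dim U<\dim V$, then $\beta=0$.*

*Proof. Step 1: upper bounds.* For $v\in V$ with $\|v\|=1$, put $\mathsf p=v^{\otimes d}-(\int v)^d$. The derivative $\partial_iv_i$ of the $i$th velocity component lies in $W$ in the $i$th variable and in $U$ in the others. Therefore
$$|\langle\operatorname{div}\mathbf v,\mathsf p\rangle|\le\sqrt d\,\|P_Wv\|\,\|P_Uv\|^{d-1}\|\nabla\mathbf v\|.$$
If $\dim U<\dim V$, a nonconstant $v\perp U$ shows that $\beta=0$.

In general $\|\mathsf p\|^2=1-(\int v)^{2d}$. Also $|\int v|\le\|P_Wv\|$ and $|\int v|\le\|P_Uv\|+O(n^{-1/2})$. Taking for $v$ the minimizers for $\gamma_0$ and $\gamma_2$, and using $\beta\le\sqrt d$, we obtain for large $n$
$$\beta\lesssim\min\{\gamma_0^{d-1},\gamma_2\}. \tag{6.1}$$

*Step 2: reduction to the gradient.* Assume $\dim U\ge\dim V$, and let $\mathbf P$ be the $L^2$ projector onto the velocities. Put
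$$\mathcal Q(\mathsf p)=n^{-2}\|\mathbf P\nabla\mathsf p\|^2,\qquad\mathcal G(\mathsf p)=n^{-2}\|\nabla\mathsf p\|^2.$$
Let $M(\mathsf p)=\sup_{\mathbf v}\langle\operatorname{div}\mathbf v,\mathsf p\rangle/\|\nabla\mathbf v\|$. Testing with $-\mathbf P\nabla\mathsf p$ and using the inverse inequality gives $\mathcal Q(\mathsf p)^{1/2}\lesssim M(\mathsf p)$.

For mean-zero $\mathsf p$, choose $\mathbf z\in H_0^1$ with $\operatorname{div}\mathbf z=\mathsf p$ and $\|\nabla\mathbf z\|\lesssim\|\mathsf p\|$. Replace $\mathbf z$ by an $H^1$-stable quasi-interpolant with $L^2$ error $O(\|\nabla\mathbf z\|/n)$, and integrate the error term by parts. As in [15], this gives $\|\mathsf p\|\lesssim M(\mathsf p)+\mathcal G(\mathsf p)^{1/2}$. Consequently, for $0<\theta\le1$,
$$\mathcal Q\gtrsim\theta^2\mathcal G\quad\Longrightarrow\quad\beta\gtrsim\theta.$$

On $V$, define the quadratic forms
$$X(v)=n^{-2}\|P_Uv'\|^2,\qquad Y(v)=\|P_Uv\|^2.$$
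Then $\mathcal Q=\sum_iY\otimes\dots\otimes X\otimes\dots\otimes Y$, with $X$ in position $i$. Since $X(v)\ge\gamma_1^2n^{-2}\|v'\|^2$ and $Y(v)\ge\gamma_0^2\|v\|^2$, we get
$$\beta\gtrsim\gamma_1\gamma_0^{d-1}. \tag{6.2}$$

*Step 3: $X$ and $Y$ do not degenerate together.* We claim that $(X+Y)(v)\asymp\|v\|^2$ for small $\delta>0$. The upper bound is the inverse inequality.

Suppose that the lower bound fails along a sequence with $\delta\to0^+$. Apply Lemma 4.1 with $s=1$, letting $\mathbf f$ collect the inner products of both $v$ and $v'$ with the B-splines of $U$. In the limit we get a nonzero $v$ on the line or half-line, with $h=\mu$, such that $v$ and $v'$ are both orthogonal to $U$.

For large $x$, this $v$ is a nontrivial combination of Floquet splines with distinct exponents. Each term then has its derivative orthogonal to $U$. This means $(\partial_\phi\xi)\mathbf u=0$, so $\omega=0$. That contradicts Proposition 3.2.

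*Step 4: the sharp lower bound.* Let $\delta>0$ be small. Choose a basis of $V$ that is orthonormal for $X+Y$ and diagonalizes both forms. The eigenvalues satisfy $x_a+y_a=1$ and $y_a\gtrsim\gamma_0^2$. In the product basis, $\mathcal Q$ is diagonal with entries
$$\sum_ix_{a_i}\prod_{j\ne i}y_{a_j}.$$

Write $\mathsf p=\mathsf p_1+\mathsf p_2$, where $\mathsf p_1$ collects the basis elements with some $x_{a_i}\ge1/2$. By Step 3 and the inverse inequality,
$$\mathcal Q(\mathsf p_1)\gtrsim\gamma_0^{2(d-1)}\|\mathsf p_1\|^2\gtrsim\gamma_0^{2(d-1)}\mathcal G(\mathsf p_1).$$
In $\mathsf p_2$ every $y_{a_j}$ exceeds $1/2$. So each factor $Y$ can be replaced by $X+Y$ at a bounded cost, which gives $\mathcal Q(\mathsf p_2)\gtrsim\gamma_1^2\mathcal G(\mathsf p_2)$.

Finally, $\mathcal Q(\mathsf p)=\mathcal Q(\mathsf p_1)+\mathcal Q(\mathsf p_2)$ and $\mathcal G(\mathsf p)\le2\mathcal G(\mathsf p_1)+2\mathcal G(\mathsf p_2)$. Step 2 yields
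$$\beta\gtrsim\min\{\gamma_0^{d-1},\gamma_1\}. \tag{6.3}$$

*Step 5: conclusion.* If $\ell<k$ and $\delta>0$, then $\dim U\ge\dim V$ and all three pairs have $\sigma\ge-1$. Item 2 follows from (6.1), (6.3) and **IS 4** for small $\delta$, and from (6.2) and **IS 3** otherwise.

Item 3 follows from (6.1), (6.3) and **IS 5**.

For item 1, if $\liminf\delta>0$, then $E\to\infty$, and (6.2) with **IS 3** gives stability. Conversely, suppose that $\liminf\delta\le0$. We may assume $\dim U\ge\dim V$, so that $n\to\infty$. Along a subsequence, either $\delta<0$, or $\delta\to0^+$, or $\delta=0$.

In the first two cases $\gamma_0\to0$. In the third, one of $k-\ell-2$ and $k-\ell-1$ is odd, so $\gamma_0\to0$ or $\gamma_2\to0$ by **IS 2**. In every case (6.1) gives $\beta\to0$. ∎

### 6.3. Two examples

For $C^1$ quadratic velocities and continuous multilinear pressures, Theorem 6.1 gives
$$\beta\asymp(1-m/n)^{(d-1)/2}\qquad\text{for all }n>m.$$

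For the $Q_1$–$Q_1$ pair we have $p=q=1$, $k=\ell=0$ and $\delta=1-m/n$. This pair is stable under refinement for every fixed ratio $n/m>1$. Its potentials are cubic cardinal splines. The Floquet multipliers per cell at phase $t\in[0,1]$ are the roots $\zeta$ of
$$(1-t)^3+(4-6t^2+3t^3)\zeta+(1+3t+3t^2-3t^3)\zeta^2+t^3\zeta^3.$$
Let $\zeta(t)$ be the root that runs from $-2-\sqrt3$ at $t=0$ to $-1$ at $t=1/2$. As $\delta\to0^+$ with $n\ge m+2$,
$$\beta=\exp\Bigl(-\frac{(d-1)\mathcal I_0+o(1)}{\delta}\Bigr),\qquad\mathcal I_0=\int_0^{1/2}\log|\zeta(t)|\,\mathrm dt.$$
Numerical quadrature gives $\mathcal I_0\approx0.315$.
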